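\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\Fro}[1]{\lVert #1 \rVert_F}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}

\title{Matched Generators:\\
A Direct Proof of the Double-Commutator Eigenvalue Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ be a Hermitian matrix and $\mathcal{B}$ a nonzero subspace of matrices of the same size. Thornton's double-commutator eigenvalue theorem identifies the minimizers of $\Fro{[R,A]}/\Fro{A}$ on $\mathcal{B}$ with the lowest eigenvectors of a pencil of order $\dim\mathcal{B}$. Its existing proofs rest on the Courant--Fischer theorem for definite pencils. We prove the full statement in two paragraphs, from the cyclicity of the trace, the compactness of a sphere, and one inequality that is linear in a real parameter. No spectral theorem, min--max principle, matrix factorization, or derivative is used. The ingredients are classical: we simplify the proof of Thornton's theorem, and do not claim a new proof of Rayleigh's principle. We also give a short proof, free of orthogonal polynomials, of the accompanying uniqueness theorem: if $R$ has simple spectrum and commutes with an irreducible tridiagonal matrix $T$, then its tridiagonal commutant is $\spn\{I,T\}$.
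\end{abstract}

\section{Introduction}\label{sec:intro}

The Karhunen--Lo\`eve transform (KLT) of a covariance matrix is its eigenbasis. A structured matrix that commutes with the covariance, such as a shift or a second difference, often explains why this basis is a familiar one. Thornton~\cite{thornton-klt} looks for such a matrix by optimization. Given a Hermitian $R\in\mathbb{C}^{n\times n}$ and linearly independent candidates $B_1,\dots,B_d$, a \emph{matched generator} is a nonzero element of their span that minimizes
\begin{equation}\label{eq:objective}
\frac{\Fro{[R,A]}^2}{\Fro{A}^2},\qquad [R,A]=RA-AR,\qquad \Fro{A}^2=\Tr(A^HA).
\end{equation}
The main theorem of that paper~\cite[Theorem~7.3]{thornton-klt} obtains the matched generator from the least eigenvalue of a $d\times d$ pencil built from the double commutators $[R,[R,B_j]]$.

The proof given there rewrites~\eqref{eq:objective} as a generalized Rayleigh quotient and then cites the Courant--Fischer theorem. The citation carries the substance, and behind it stands a simultaneous diagonalization of two Hermitian forms. Yet the statement concerns a single eigenvalue. We therefore start from the minimum of~\eqref{eq:objective} and check the eigenvalue equation directly, without knowing in advance that the pencil has any eigenvalues (Section~\ref{sec:gevp}). Section~\ref{sec:tridiag} shortens the other result on which the exact recoveries of~\cite{thornton-klt} depend, and Section~\ref{sec:discussion} discusses the limits of the simplification.

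\subsection{Scope and contributions}\label{sec:contributions}

Both theorems below are known. The contributions concern their proofs, which use no lemma of~\cite{thornton-klt}.

\begin{enumerate}
\item \emph{The main theorem without spectral theory.} For every Hermitian matrix $R$ and every linearly independent family of complex candidate matrices, we determine all minimizers of~\eqref{eq:objective}. The matrix $R$ may be indefinite, and the least eigenvalue may be zero or repeated. The cost bound is included, under the customary convention that a dense eigenproblem of order $d$ costs $O(d^3)$ (Section~\ref{sec:gevp}).

\item \emph{Tridiagonal uniqueness from one column.} When $R$ has simple spectrum and commutes with an irreducible tridiagonal $T$, we find its tridiagonal commutant by inspecting first columns. This replaces the orthogonal polynomials, Gauss quadrature, interpolation, and bandwidth computation in the proof of~\cite[Theorem~12.2]{thornton-klt} (Section~\ref{sec:tridiag}).
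\end{enumerate}

By \emph{simpler} we mean shorter and with fewer prerequisites once the cited results are counted. In this sense the first proof improves on the two proofs of the theorem known to us~\cite{thornton-klt,thornton-group}. It does not improve on the best textbook arguments for Rayleigh's principle itself, from which it is assembled.

\subsection{Related work}\label{sec:related}

\emph{The double-commutator pencil.} The theorem also appears in Thornton's earlier paper~\cite[Theorem~3]{thornton-group}, where the minimization of the Rayleigh quotient is again quoted. The reading of the pencil as a pair of Gram matrices is in both papers, and our operation count is the one in~\cite{thornton-group}.

\emph{Nearly conserved operators.} Kim, Ba\~nuls, Cirac, Hastings, and Huse~\cite{kim} minimize~\eqref{eq:objective} over local observables, with a Hamiltonian in the role of $R$, and write it as a ratio of quadratic forms. Chertkov, Villalonga, and Clark~\cite{chertkov} find commuting operators in a prescribed span by diagonalizing the corresponding \emph{commutant matrix}. Moudgalya and Motrunich~\cite{moudgalya} compute commutants as kernels of positive semidefinite superoperators of the same kind.

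\emph{Direct arguments for Rayleigh's principle.} Producing an eigenvector by first minimizing a quadratic form is a classical method; see Laugesen~\cite{laugesen}, and Geck~\cite{geck} for a variant that trades compactness for a factorization. Inequality~\eqref{eq:line} below is the standard device for showing that a positive semidefinite matrix annihilates every vector at which its quadratic form vanishes, as in Horn and Johnson~\cite[Observation~7.1.6]{hornjohnson}.

\emph{Cyclic vectors.} Section~\ref{sec:tridiag} applies the familiar principle that a matrix commuting with $T$ is determined by its value at a cyclic vector of $T$.

\section{The Least Eigenvalue of the Double-Commutator Pencil}\label{sec:gevp}

We write $n$ for the ambient dimension, which is denoted $M$ in~\cite{thornton-klt}.

\begin{definition}[Pencil and residual quotient]\label{def:pencil}
Let $R\in\mathbb{C}^{n\times n}$, and let $B_1,\dots,B_d\in\mathbb{C}^{n\times n}$ be linearly independent, with $d\ge1$. Define $\bM,\bG\in\mathbb{C}^{d\times d}$ by
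\[
M_{ij}=\Tr\bigl(B_i^H[R,[R,B_j]]\bigr),\qquad G_{ij}=\Tr\bigl(B_i^HB_j\bigr).
\]
An eigenvalue of the pencil is a number $\lambda\in\mathbb{C}$ such that $\bM\bc=\lambda\bG\bc$ for some $\bc\neq0$. For nonzero $\bc\in\mathbb{C}^d$ put
\[
A_{\bc}=\sum_{j}c_jB_j,\qquad \rho(\bc)=\frac{\Fro{[R,A_{\bc}]}^2}{\Fro{A_{\bc}}^2}.
\]
\end{definition}

By independence, $A_{\bc}$ runs through exactly the nonzero elements of $\spn\{B_1,\dots,B_d\}$, so minimizing $\rho$ is the same as minimizing~\eqref{eq:objective}.

\begin{theorem}[Double-commutator eigenvalue theorem]\label{thm:main}
In the setting of Definition~\ref{def:pencil}, suppose that $R$ is Hermitian.
\begin{enumerate}[leftmargin=2.4em]
\item[(i)] The quotient $\rho$ attains a minimum $\mu\ge0$. All eigenvalues of the pencil are real, and $\mu$ is the least of them. A nonzero $\bc$ minimizes $\rho$ if and only if $\bM\bc=\mu\bG\bc$.
\item[(ii)] If a dense Hermitian-definite eigenproblem of order $d$ is charged $O(d^3)$ operations, then finding a minimizer $A_{\bc}$ costs $O(d^2n^3+d^3)$.
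\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $R^H=R$ and the trace is cyclic, all $X,Y\in\mathbb{C}^{n\times n}$ satisfy
\[
\Tr\bigl(X^H[R,Y]\bigr)=\Tr\bigl((X^HR-RX^H)Y\bigr)=\Tr\bigl([R,X]^HY\bigr).
\]
Thus $M_{ij}=\Tr([R,B_i]^H[R,B_j])$. So $\bM$ and $\bG$ are Hermitian, and $\rho(\bc)=\bc^H\bM\bc/\bc^H\bG\bc$. Being continuous and invariant under scaling, $\rho$ attains a global minimum $\mu\ge0$ on the unit sphere of $\mathbb{C}^d$. If $\bM\bc=\lambda\bG\bc$ with $\bc\ne0$, multiplication by $\bc^H$ gives $\lambda=\rho(\bc)\ge\mu$. It remains only to show that every minimizer satisfies $\bM\bc=\mu\bG\bc$.

Let $\rho(\bc)=\mu$, and set $\bN=\bM-\mu\bG$ and $\br=\bN\bc$. Then $\bx^H\bN\bx\ge0$ for all $\bx$, and $\bc^H\bN\bc=0$. Hence, for every real $t$,
\begin{equation}\label{eq:line}
0\le(\br-t\bc)^H\bN(\br-t\bc)=\br^H\bN\br-2t\,\br^H\br .
\end{equation}
This fails for large $t$ unless $\br=0$, which is the required equation.

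(ii) The $d$ commutators $[R,B_j]$ cost $O(dn^3)$. Each entry of $\bM$ or $\bG$ is then an inner product of length $n^2$, for a total of $O(d^2n^2)$. Solving the pencil costs $O(d^3)$, and forming $A_{\bc}$ costs $O(dn^2)$. The sum is $O(dn^3+d^2n^2+d^3)$, which lies within the stated bound.
\end{proof}

\begin{remark}[The cost convention]\label{rem:cost}
Eigenvalues are computed by iteration, and $O(d^3)$ is the usual count for solving a definite pencil to working precision~\cite[Section~8.7]{golub}. This is the meaning of the $d^3$ term in~\cite{thornton-klt,thornton-group}. Part~(i) is exact and does not depend on the convention.
\end{remark}

\section{The Tridiagonal Commutant}\label{sec:tridiag}

By Theorem~\ref{thm:main}, the eigenvectors for the eigenvalue zero are the nonzero candidates that commute with $R$. To recover the Slepian, Hahn, and cosine bases, Thornton determines these for symmetric tridiagonal candidates~\cite[Theorem~12.2]{thornton-klt}. The following proof does not need their symmetry. A tridiagonal matrix is \emph{irreducible} if all entries adjacent to its diagonal are nonzero, and $e_1,\dots,e_n$ denotes the standard basis.

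\begin{theorem}[Tridiagonal uniqueness]\label{thm:tridiag}
Let $n\ge2$, and let $R\in\mathbb{C}^{n\times n}$ have $n$ distinct eigenvalues and commute with an irreducible tridiagonal matrix $T$. Then the tridiagonal matrices commuting with $R$ are exactly the matrices $\alpha T+\beta I$. Those with $\alpha\neq0$ have simple spectrum and the same eigenvectors as $R$.
\end{theorem}

\begin{proof}
Every $\alpha T+\beta I$ is tridiagonal and commutes with $R$. Conversely, let $A$ be tridiagonal with $[R,A]=0$. Both $A$ and $T$ preserve the $n$ eigenlines of $R$, so they are diagonal in a common basis and commute. Put
\[
\alpha=A_{21}/T_{21},\qquad \beta=A_{11}-\alpha T_{11},\qquad C=A-\alpha T-\beta I .
\]
Then $Ce_1=0$ and $CT=TC$. If $C$ annihilates $e_1,\dots,e_k$ with $k<n$, then
\[
0=TCe_k=CTe_k=T_{k+1,k}\,Ce_{k+1},
\]
so it annihilates $e_{k+1}$. Hence $C=0$.

For any scalar $\theta$, deleting the first row and last column of $T-\theta I$ leaves a triangular matrix with nonzero diagonal. The eigenspaces of $T$ are therefore lines. As $T$ is diagonal in an eigenbasis of $R$, they are the $n$ eigenlines of $R$. The same holds for $\alpha T+\beta I$ when $\alpha\ne0$.
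\end{proof}

If $A$ and $T$ are real, so are $\alpha$ and $\beta$. The theorem thus contains the real symmetric case, and when $R$ is a covariance the common eigenbasis is its KLT.

\section{Discussion}\label{sec:discussion}

Written out in the usual way, the route through Courant--Fischer has three stages after the trace identity. One factors $\bG$ to reduce the pencil to a Hermitian matrix. One diagonalizes that matrix, by proving that an eigenvector exists and inducting on its orthogonal complement. Finally one expresses $\rho$ as a weighted mean of the eigenvalues and examines the case of equality. The proof of Theorem~\ref{thm:main} replaces all three by the existence of a minimum and inequality~\eqref{eq:line}. Subtracting $\mu\bG$ makes a change of basis unnecessary. Moving along the minimizer $\bc$ removes the quadratic term in $t$, so no derivative or discriminant is needed.

One might hope that the commutator structure permits a further shortcut, unavailable for general pencils. Appendix~\ref{app:realization} shows that, up to a shift, every definite pencil is a double-commutator pencil. Any proof of Theorem~\ref{thm:main}(i) therefore also yields Rayleigh's principle in general, including the existence of an eigenvalue of a Hermitian matrix. This is not a lower bound on the length of a proof, but it shows that the principle is the whole content of part~(i), and it is the reason we have proved it rather than cited it.

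\appendix
\section{Realization of Definite Pencils}\label{app:realization}

The following observation is used only in Section~\ref{sec:discussion}.

\begin{proposition}[Realization]\label{prop:realization}
For any Hermitian positive definite $\bM_0,\bG_0\in\mathbb{C}^{d\times d}$, there are a Hermitian $R$ and linearly independent $B_1,\dots,B_d$, all of order $2d+1$, for which $\bM=\bM_0$ and $\bG=\bG_0$.
\end{proposition}

\begin{proof}
Cholesky factorization gives invertible $X,Y$ with $\bM_0=X^HX$ and $\bG_0=Y^HY$. Let $K=XY^{-1}$, and let $u$ be the last standard basis vector of $\mathbb{C}^{2d+1}$. In blocks of sizes $d,d,1$, set
\[
R=\begin{pmatrix}0&K^H&0\\K&0&0\\0&0&0\end{pmatrix},\qquad
B_j=\begin{pmatrix}Ye_j\\0\\0\end{pmatrix}u^H,
\qquad\text{so that}\qquad
[R,B_j]=RB_j=\begin{pmatrix}0\\Xe_j\\0\end{pmatrix}u^H,
\]
because $u^HR=0$. The Gram matrix of the $B_j$ is $Y^HY=\bG_0$, so they are independent. The Gram matrix of the $[R,B_j]$ is $X^HX=\bM_0$, and it equals $\bM$ by the trace identity of Section~\ref{sec:gevp}.
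\end{proof}

If $\bM_0$ is only Hermitian, apply the proposition to $\bM_0+s\bG_0$ for large $s$. This adds $s$ to the Rayleigh quotient and to each eigenvalue, and leaves the minimizers and eigenvectors unchanged.

\end{document}
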